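# Solving Large Scale Regularization with Rational Powers by an Eigenvalue Problem of Least Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieder showed that the cubic regularization subproblem can be solved through the rightmost eigenpair of a matrix of order $2(n+1)$. We extend this to every positive combination of rational powers $\|s\|^p$ with $p>2$. The matrix is explicit and accesses the Hessian only through products. Its order is optimal: for $n\ge2$ and generic data, no finite combination of arithmetic, radicals and smaller eigenvalue problems yields a minimizer. If some power is irrational, no finite order suffices. Nevertheless, for a single real power $p>2$ and a nonzero gradient, order $2n+k$ suffices if the regularization weight may change by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. For fixed $p$, the number $k$ is logarithmic both in $1/\varepsilon$ and in a scale ratio of the data.

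**Key words:** $p$-Regularization, Cubic-Quartic Regularization, Eigenvalue Problem, Large Scale

## 1 Introduction

This paper is concerned with the problem

$$\underset{s\in\mathbb R^n}{\text{minimize}}\;\; m(s):=g^Ts+\tfrac12 s^THs+\sum_{j=1}^J\frac{\sigma_j}{p_j}\|s\|^{p_j}, \tag{1}$$

where $g\in\mathbb R^n$, $H=H^T\in\mathbb R^{n\times n}$, $2<p_1<\dots<p_J$, and the norm is Euclidean. Unless stated otherwise, all weights $\sigma_j$ are positive. Put $w(t):=\sum_j\sigma_jt^{(p_j-2)/2}$. A point $s$ is a global minimizer exactly when

$$(H+\lambda I)s=-g,\qquad \lambda=w(\|s\|^2), \tag{2}$$

and

$$H+\lambda I\succeq0 \tag{3}$$

hold [11, 15]. We call $\lambda$ the multiplier of $s$.

The single power $p=3$ gives cubic regularization. Other powers occur in regularization methods for Hölder continuous derivatives [5]. The pair $(p_1,p_2)=(3,4)$ gives the cubic-quartic model used in third-order tensor methods [17].

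Eigenvalue reformulations of such problems go back to Gander, Golub and von Matt [7]. Adachi, Iwata, Nakatsukasa and Takeda [1] reduced the trust region subproblem to one eigenpair, and Lieder [12] did so for $p=3$. Wang, Song and Xia [14] later obtained the local nonglobal minimizer from Lieder's pencil, again for $p=3$. For general $p$, Gould, Robinson and Thorne [8] use a sequence of factorizations. Zeng and Pong [15] treat regularizers that are convex in $\|s\|^2$ by a sequence of symmetric eigenvalue problems. For the cubic-quartic model, Zhou, Liu, Nie and Tang [16] give a semidefinite relaxation, which can fail to be tight when the cubic weight is negative. We know of no earlier reduction of (1) to a single rightmost eigenpair.

For an integer $p$, one could substitute $\lambda=\sigma r^{p-2}$ into the trust region pencil of radius $r$ and regard $r$ as the eigenvalue. The wanted eigenvalue then need not be rightmost, which is the property that iterative solvers exploit. For example, if $n=1$, $p=5$ and $H=\sigma=1$, the eigenvalues solve $r^2(1+r^3)^2=g^2$. As $g\to0$, the optimal radius tends to $0$, while other roots tend to $e^{\pm i\pi/3}$.

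We instead keep the multiplier as the eigenvalue and couple several copies of the two-block structure of [1, 12] through nonnegative matrices. Such state space linearizations are standard for rational eigenvalue problems [13]. Here the sign pattern allows Perron–Frobenius theory to locate the multiplier.

Section 2 states the algorithm and the main results. Section 3 proves correctness, and Section 4 proves that the order is optimal. Section 5 treats real powers and negative weights, and Section 6 concludes. All statements refer to exact arithmetic.

## 2 Eigenvalue Problem

Suppose that all $p_j$ are rational. With $b$ the least common denominator of the numbers $(p_j-2)/2$, write

$$\frac{p_j-2}{2}=\frac{a_j}{b},\qquad a:=a_J,\qquad N:=2an+b,\qquad W(\tau):=\sum_j\sigma_j\tau^{a_j}.$$

Then $\gcd(b,a_1,\dots,a_J)=1$, and $w(\tau^b)=W(\tau)$ for $\tau\ge0$.

Partition a vector of length $N$ into scalars $x_0,\dots,x_{b-1}$ and $n$-vectors $y_0,\dots,y_{a-1},z_0,\dots,z_{a-1}$. Abbreviate $x_{b+i}:=-g^Tz_i$ for $0\le i<a$. The matrix $A\in\mathbb R^{N\times N}$ maps $(x,y,z)$ to $(\hat x,\hat y,\hat z)$, where

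$$\begin{aligned}\hat x_i&=\textstyle\sum_j\sigma_jx_{i+a_j}&&(0\le i<b),\\ \hat y_i&=-Hy_i-x_i\,g&&(0\le i<a),\\ \hat z_i&=y_i-Hz_i&&(0\le i<a).\end{aligned} \tag{4}$$

A product with $A$ costs $2a$ products with $H$ and $O(an+bJ)$ further operations. For $p=3$, rescaling $z_0$ turns $A$ into the matrix of [12]. Some examples of the order are:

| Powers | $3$ | $5/2$ | $4$ | $5$ | $6$ | $3$ and $4$ |
|---|---|---|---|---|---|---|
| $N$ | $2n+2$ | $2n+4$ | $2n+1$ | $6n+2$ | $4n+1$ | $4n+2$ |

### 2.1 Basic Algorithm

The case distinction below follows [1, 12]. The superscript $+$ denotes the pseudoinverse.

---

**Algorithm A1** Minimization of (1) via one eigenpair

1. **Input:** $g$, $H=H^T$, rational $p_j>2$ and $\sigma_j>0$.
2. **Compute** the rightmost eigenvalue $\lambda_*$ of $A$ and any real eigenvector $(x,y,z)$ for it.
3. **If** $\lambda_*=0$: Return $s_*:=0$.
4. **Else if** $x_0\ne0$ **(Generic Case):** Return $s_*:=y_0/x_0$.
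5. **Else (Hard Case):** Let $t_*$ solve $w(t_*)=\lambda_*$, choose $z_i\neq0$, and put $d:=-(H+\lambda_*I)^+g$. Return $s_*:=d+\sqrt{t_*-\|d\|^2}\;z_i/\|z_i\|$.

---

**Theorem 2.1.** *Let all $p_j>2$ be rational and all $\sigma_j>0$. For every $g$ and symmetric $H$, the multiplier of the global minimizers of (1) is an eigenvalue of $A$, and all other eigenvalues have strictly smaller real part. Algorithm A1 is well defined and returns a global minimizer, whichever eigenvector is chosen in Step 2.*

The case $J=1$, $p_1=3$ is the main theorem of [12].

To compare $N$ with other formulations, call a procedure *exact of width $K$* if it starts from the data and a fixed countable set of constants and uses finitely many of the following operations:

- arithmetic, comparisons, complex conjugation and extraction of radicals;
- computation of all finite eigenvalues of an already computed matrix or regular pencil of order at most $K$.

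Eigenvectors are then available by Gaussian elimination. Algorithm A1 is exact of width $N$.

**Theorem 2.2.** *Let $n\ge2$, let $H$ have distinct eigenvalues, and let the $\sigma_j$ be nonzero with $\sigma_J>0$. Fix the set of constants. The following holds for almost every $g$, even if a spectral decomposition of $H$ is supplied for free.*

*(a) If all $p_j$ are rational, no exact procedure of width less than $N$ returns a global minimizer of (1).*

*(b) If some $p_j$ is irrational, no exact procedure of any width returns one.*

In particular, the order $2(n+1)$ of [12] is optimal in this model. For a single power, both obstructions disappear once a small change of the weight is tolerated.

**Theorem 2.3.** *Consider (1) with one real power $p>2$, weight $\sigma>0$ and $g\ne0$. Let $L\ge\|H\|$, $0<\varepsilon\le1$ and $\theta:=(\sigma\|g\|^{p-2})^{1/(p-1)}$. There is an explicit matrix of order $2n+k$, where*

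$$k\le\frac2{p-2}+\Big\lceil\log_9\frac p\varepsilon\Big\rceil\Big(p\log_2\Big(3+\frac{2L}\theta\Big)+3\Big),$$

*whose application needs two products with $H$ and whose rightmost eigenvalue is real. Applied to this matrix, Algorithm A1 in the form of Section 3 returns an exact global minimizer $\tilde s$ for a weight $\tilde\sigma$ with $|\log(\tilde\sigma/\sigma)|\le\varepsilon$. For the original objective $m$ with minimum $m_*$,*

$$m(\tilde s)-m_*\le\frac{2}{p-2}\,(e^\varepsilon-1)\big(e^{p\varepsilon/(p-2)}-1\big)\,|m_*|. \tag{5}$$

## 3 Correspondence

We prove Theorem 2.1 for a class of matrices that also contains those needed for Theorem 2.3. We first record the standard optimality conditions (cf. [11, 15, 17]) in the form we use.

**Lemma 3.1.** *Let $w:[0,\infty)\to\mathbb R$ be continuous with $w(t)\to\infty$ as $t\to\infty$, and let*

$$m_w(s):=g^Ts+\tfrac12s^THs+\tfrac12\int_0^{\|s\|^2}w(t)\,dt.$$

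*Then $m_w$ has a global minimizer, and every global minimizer satisfies (2) and (3). If $w$ is strictly increasing, these conditions are also sufficient, and all global minimizers have the same norm.*

*Proof.* The function $m_w$ is coercive and continuously differentiable, and (2) says that its gradient vanishes. If $s$ satisfies (2), then for all $y$

$$m_w(y)-m_w(s)=\tfrac12(y-s)^T(H+\lambda I)(y-s)+\tfrac12\int_{\|s\|^2}^{\|y\|^2}(w(t)-\lambda)\,dt. \tag{6}$$

Let $s$ be a global minimizer and $e$ a unit vector. If $e^Ts\ne0$, the choice $y=s-2(e^Ts)e$ gives $e^T(H+\lambda I)e\ge0$. For $s\neq0$, condition (3) follows by continuity. For $s=0$, take $y=\delta e$, divide by $\delta^2$ and let $\delta\to0$.

If $w$ is strictly increasing, the integral in (6) is positive unless $\|y\|=\|s\|$. This gives the remaining claims. ■

Let $B\in\mathbb R^{k\times k}$, $C\in\mathbb R^{k\times a}$, $D\in\mathbb R^{a\times k}$, and let $E\in\mathbb R^{a\times a}$ be strictly lower triangular. Indices start at $0$. For $x\in\mathbb C^k$ and $Y,Z\in\mathbb C^{n\times a}$, with columns $y_i,z_i$, define

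$$u:=-Z^Tg,\qquad \xi:=Dx+Eu,\qquad A(x,Y,Z):=(Bx+Cu,\;-HY-g\xi^T,\;Y-HZ). \tag{7}$$

With this map we associate the matrix polynomial

$$G(t):=B+tC(I-tE)^{-1}D=B+\sum_{l=0}^{a-1}t^{l+1}CE^lD.$$

Call $(B,C,D,E)$ *admissible* if:

1. $C$, $D$, $E$ and the off-diagonal part of $B$ are nonnegative, and row $0$ of $D$ is nonzero;
2. $G(t)$ is irreducible for $t>0$ (no condition if $k=1$);
3. the largest real part $w(t)$ of an eigenvalue of $G(t)$ is strictly increasing and unbounded on $[0,\infty)$.

We use the following parts of Perron–Frobenius theory [10, Chapter 8]. The spectral radius of a nonnegative matrix $M$ is an eigenvalue, and every positive eigenvector belongs to it. If $M$ is irreducible, this eigenspace is spanned by a positive vector. If $|M'|\le M$ entrywise, the spectral radius of $M'$ is at most that of $M$.

For admissible data, fix $c\ge0$ such that $B+cI$ is nonnegative. Then $w(t)+c$ is the spectral radius of $G(t)+cI$ for $t\ge0$. Since $|G(\zeta)+cI|\le G(|\zeta|)+cI$ for $\zeta\in\mathbb C$,

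$$|\mu+c|\le w(|\zeta|)+c\qquad\text{for every eigenvalue }\mu\text{ of }G(\zeta). \tag{8}$$

**Lemma 3.2.** *The matrix (4) has the form (7) with $k=b$ and $\xi_0=x_0$. For weights of any sign and $\tau\ge0$, the number $W(\tau)$ is an eigenvalue of $G(\tau^b)$. For positive weights the data are admissible and $m_w=m$.*

*Proof.* Let $(B\;\,C)$ have the entry $\sigma_j$ in each position $(i,i+a_j)$ and zeros elsewhere. Let $(D\;\,E)$ consist of the first $a$ rows of $I_{a+b}$. Then $E$ is strictly lower triangular and (7) becomes (4).

To evaluate $G(t)x$, extend $x$ by the rule $x_{b+i}=tx_i$ and form the sums $\sum_j\sigma_jx_{i+a_j}$. Hence $(1,\tau,\dots,\tau^{b-1})^T$ is an eigenvector of $G(\tau^b)$ with eigenvalue $W(\tau)$.

Let the weights be positive. For $\tau>0$ this eigenvector is positive, so $w(\tau^b)=W(\tau)$. The equality extends to $\tau=0$ by continuity. For $t>0$, the entries of $G(t)$ in positions $(i,(i+a_j)\bmod b)$ are positive. The $a_j$ generate the finite group $\mathbb Z/b\mathbb Z$, so $G(t)$ is irreducible. ■

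For general admissible data, we read Algorithm A1 with the test $\lambda_*=w(0)$ in Step 3 and with $\xi_0$ in place of $x_0$. We show that it minimizes $m_w$.

The eigenvalue equations of (7) are

$$\mu x=Bx+Cu,\qquad (H+\mu I)Y=-g\xi^T,\qquad (H+\mu I)Z=Y. \tag{9}$$

If a solution satisfies $u=\zeta\xi$ for a scalar $\zeta$, then

$$\xi=(I-\zeta E)^{-1}Dx\qquad\text{and}\qquad\mu x=G(\zeta)x. \tag{10}$$

### 3.1 From Critical Points to Eigenvectors

The next lemma needs no sign conditions.

**Lemma 3.3.** *Let $s$ and $\lambda$ be real with $(H+\lambda I)s=-g$. If $\lambda$ is an eigenvalue of $G(\|s\|^2)$, then it is an eigenvalue of $A$.*

*Proof.* Suppose that $H+\lambda I$ has a null vector $z\ne0$. Then $g^Tz=0$, so $x=0$, $Y=0$, $Z=(z,0,\dots,0)$ solves (9) with $\mu=\lambda$.

Otherwise put $t:=\|s\|^2$, choose $x\ne0$ with $G(t)x=\lambda x$, and set

$$\xi':=(I-tE)^{-1}Dx,\qquad Y:=s\xi'^T,\qquad Z:=(H+\lambda I)^{-1}Y.$$

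Then $u=t\xi'$ and $\xi=Dx+tE\xi'=\xi'$. Moreover $Bx+Cu=G(t)x=\lambda x$, so (9) holds. ■

### 3.2 The Multiplier is the Rightmost Eigenvalue

For the rest of Section 3 the data are admissible. Let $\bar s$ be a global minimizer of $m_w$, and put $t_*:=\|\bar s\|^2$ and $\lambda_*:=w(t_*)$. Write $H=V\operatorname{diag}(h_1,\dots,h_n)V^T$ with $V$ orthogonal.

**Lemma 3.4.** *The number $\lambda_*$ is an eigenvalue of $A$. Every other eigenvalue $\mu$ satisfies $\operatorname{Re}\mu<\lambda_*$.*

*Proof.* The first claim follows from Lemmas 3.1 and 3.3.

Suppose that (9) has a nonzero solution with $\mu\ne\lambda_*$ and $\operatorname{Re}\mu\ge\lambda_*$. By (3), we have $|h_i+\mu|>h_i+\lambda_*\ge0$ for all $i$. Thus $H+\mu I$ is invertible, and (9) gives $u=\zeta\xi$ with $\zeta:=g^T(H+\mu I)^{-2}g$. By (2),

$$|\zeta|\le\sum_{i=1}^n\frac{(h_i+\lambda_*)^2}{|h_i+\mu|^2}\,(V^T\bar s)_i^2\le t_*.$$

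If $x=0$, then (10) and (9) force $\xi=0$ and $Y=Z=0$. Hence $x\ne0$, and $\mu$ is an eigenvalue of $G(\zeta)$. Now (8) yields

$$|\mu+c|\le\lambda_*+c\le\operatorname{Re}(\mu+c).$$

This implies $\mu=\lambda_*$, a contradiction. ■

### 3.3 From Eigenvectors to Optimal Solutions

By Lemma 3.4, Step 2 computes $\lambda_*$. If $\lambda_*=w(0)$, then $t_*=0$ and Step 3 is correct. Assume from now on that $t_*>0$.

Put $K:=H+\lambda_*I$ and $d:=-K^+g$. Since $K\bar s=-g$, we have $Kd=-g$ and $\|d\|^2\le t_*$.

Let $(x,Y,Z)$ be any real eigenvector for $\lambda_*$. The columns of $Y=KZ$ lie in the range of $K$, and $KY=Kd\,\xi^T$. As $K$ is injective on its range, it follows that

$$Y=d\,\xi^T,\qquad u=Z^TKd=Y^Td=\|d\|^2\xi. \tag{11}$$

Thus (10) holds with $\zeta=\|d\|^2$, whether or not $K$ is singular.

Suppose that $x\ne0$. Then $\lambda_*$ is an eigenvalue of $G(\|d\|^2)$, so $w(t_*)\le w(\|d\|^2)$. Therefore $\|d\|^2=t_*$, and $d$ is a global minimizer by Lemma 3.1. By irreducibility of $G(t_*)$, the vector $x$ is a multiple of a positive vector. Hence $\xi_0=(Dx)_0\ne0$. The algorithm enters Step 4, and by (11) it returns $y_0/\xi_0=d$.

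### 3.4 The Hard Case

Suppose that $x=0$. Then $\xi=0$ by (10), so the algorithm enters Step 5. By (11) we have $Y=0$. Consequently $Z\ne0$ and $KZ=0$.

Every nonzero column $z_i$ is therefore a null vector of $K$, and it is orthogonal to $d$. The square root in Step 5 is real because $\|d\|^2\le t_*$. The returned point satisfies $Ks_*=-g$ and $\|s_*\|^2=t_*$, so it is a global minimizer by Lemma 3.1.

Together with Lemma 3.2, this proves Theorem 2.1. ■

## 4 The Order Cannot Be Reduced

Galois groups are an established source of lower bounds in models of this kind, see [3, 6]. The Galois group of a related equation of degree $2n+1$ is found to be symmetric in [18, Theorem 21.7]. We need the group of the secular equation of (1) for arbitrary rational powers.

### 4.1 Rational Powers

We use the *uniform position theorem* [2, Chapter III, §1]. Let $\Gamma\subset\mathbb P^n(\mathbb C)$, $n\ge2$, be an irreducible, possibly singular curve of degree $N$ that lies in no hyperplane. Then the monodromy group of its general hyperplane section is the symmetric group $S_N$. This group equals the Galois group of the section over the function field of the space of hyperplanes [9, §I].

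**Lemma 4.1.** *Let $n\ge2$, let $h_1,\dots,h_n$ be distinct, and let all $\sigma_j\ne0$. Put*

$$q_0(\tau):=\tau^b\prod_{l=1}^n(W(\tau)+h_l)^2,\qquad q_i(\tau):=\prod_{l\ne i}(W(\tau)+h_l)^2\quad(1\le i\le n).$$

*For indeterminates $\gamma_1,\dots,\gamma_n$, the polynomial $Q:=q_0-\sum_i\gamma_iq_i$ has Galois group $S_N$ over $\mathbb C(\gamma_1,\dots,\gamma_n)$.*

*Proof.* At any $\tau$, at most one factor $W(\tau)+h_i$ vanishes, so the $q_i$ have no common zero. They are also linearly independent. Indeed, only $q_0$ has the maximal degree $N$, and only $q_i$ is nonzero at a root of $W+h_i$. Hence the image of $\Phi:=[q_0:\dots:q_n]:\mathbb P^1\to\mathbb P^n$ is an irreducible curve that lies in no hyperplane.

We claim that $\Phi$ is birational onto its image. Otherwise, all but finitely many $\tau\in\mathbb C$ have a partner $\tau'\in\mathbb C\setminus\{\tau\}$ with $\Phi(\tau')=\Phi(\tau)$. For large $|\tau|$ no coordinate of $\Phi(\tau)$ vanishes. The ratios $q_2/q_1$ and $q_0/q_1$ then give

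$$\frac{W(\tau')+h_1}{W(\tau')+h_2}=\pm\frac{W(\tau)+h_1}{W(\tau)+h_2},\qquad \tau'^b(W(\tau')+h_1)^2=\tau^b(W(\tau)+h_1)^2. \tag{12}$$

Suppose that the minus sign occurs along a sequence $\tau\to\infty$. Then $W(\tau')\to-(h_1+h_2)/2$, so $\tau'$ stays bounded. This contradicts the second equation.

With the plus sign, (12) gives $W(\tau')=W(\tau)$ and $\tau'=\omega\tau$, where $\omega^b=1$ and $\omega\ne1$. Thus $\sum_j\sigma_j(\omega^{a_j}-1)\tau^{a_j}=0$. Since $\gcd(b,a_1,\dots,a_J)=1$, the left side is a nonzero polynomial in $\tau$ for each such $\omega$. So the plus sign occurs for only finitely many $\tau$, and the claim follows.

The image therefore has degree $N$, and $\Phi$ identifies the roots of $Q$ with its general hyperplane section. The uniform position theorem applies. ■

*Proof of Theorem 2.2(a).* Write $H=V\operatorname{diag}(h_i)V^T$ as before. Let $\Bbbk$ be the algebraic closure in $\mathbb C$ of the field generated by the constants, their conjugates, the numbers $\sigma_j,p_j,h_i$ and the entries of $V$. This field is countable. Hence, for almost every $g$, the entries of $\tilde g:=V^Tg$ are algebraically independent over $\Bbbk$.

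Fix such a $g$ and put $\gamma_i:=\tilde g_i^2$. These numbers are also algebraically independent. Extending the field of constants can only shrink a Galois group, so by Lemma 4.1 the group of $Q$ over $F_0:=\Bbbk(\gamma_1,\dots,\gamma_n)$ is $S_N$. Note that $N\ge5$.

All numbers produced by a run of width less than $N$ lie in a finite tower $F_0\subset F_1\subset\cdots$. Each step is the splitting field of a binomial or of a polynomial of degree less than $N$. The first steps adjoin the $\tilde g_i$. Conjugation is covered by splitting the conjugate of each polynomial as well. Thus each group $\operatorname{Gal}(F_{l+1}/F_l)$ is cyclic or has order at most $(N-1)!$.

Let $\mathcal G_l$ be the Galois group of $Q$ over $F_l$. We show by induction that it contains the alternating group $A_N$. The group $\mathcal G_{l+1}$ is normal in $\mathcal G_l$, and $\mathcal G_l/\mathcal G_{l+1}$ is a quotient of $\operatorname{Gal}(F_{l+1}/F_l)$. Since $N\ge5$, a normal subgroup of $\mathcal G_l\supseteq A_N$ either contains $A_N$ or is trivial. If $\mathcal G_{l+1}$ were trivial, $\mathcal G_l$ would be cyclic or of order at most $(N-1)!<N!/2$, which is impossible. In particular, $Q$ is irreducible over every field of any such tower.

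Suppose that the run returns a minimizer $s$. One further radical yields $\tau:=\|s\|^{2/b}$. By (2),

$$(W(\tau)+h_i)(V^Ts)_i=-\tilde g_i\ne0\qquad(1\le i\le n).$$

Hence $\tau^b=\sum_i\gamma_i/(W(\tau)+h_i)^2$, that is, $Q(\tau)=0$. This contradicts irreducibility. ■

### 4.2 Irrational Powers

*Proof of Theorem 2.2(b).* Define $\Bbbk$ as above and let $g\ne0$. Every output of an exact procedure is algebraic over $\Bbbk(g)$. If the output $s$ is a minimizer, then $s\ne0$, and its multiplier $\lambda=-s^T(g+Hs)/\|s\|^2$ is algebraic over $\Bbbk(g)$ too. So $R(g,\lambda)=0$ for one of the countably many nonzero polynomials $R$ over $\Bbbk$. It suffices to show that each $R$ accounts for only a null set of vectors $g$.

Put $\Psi(s):=-(H+w(\|s\|^2)I)s$, so that $g=\Psi(s)$ by (2). The function $f(s):=R(\Psi(s),w(\|s\|^2))$ is real analytic on the connected set $\mathbb R^n\setminus\{0\}$. Since $R\ne0$, there is a real unit vector $e$ for which $R(-r(H+\lambda I)e,\lambda)$ is a nonzero polynomial in $(r,\lambda)$.

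If $f$ vanished identically, then $w(r^2)=\sum_j\sigma_jr^{p_j-2}$ would be an algebraic function of $r>0$. Its Puiseux expansion at $0$ would contain only rational exponents, contrary to the assumption. So the zero set of $f$ is a null set, and so is its image under the smooth map $\Psi$. ■

## 5 Extensions

### 5.1 Real Powers with Two Hessian Products

*Proof of Theorem 2.3.* Write $\alpha:=2/(p-2)=q+\nu$ with $q:=\lfloor\alpha\rfloor$. If $\nu=0$, Theorem 2.1 applies with $a=1$ and $k=b=\alpha$. Let $0<\nu<1$.

The second equation of (2) reads $(\sigma/\lambda)^\alpha\|s\|^2=1$. We will replace $(\sigma/\lambda)^\alpha$ by a rational function that is accurate on $[\ell,U]$, where

$$U:=L+3\theta,\qquad \ell:=\frac{\theta^{p-1}}{3(L+U)^{p-2}}.$$

These numbers satisfy $1<U/\ell\le(3+2L/\theta)^p$.

*Step 1: Quadrature.* We use Gauss rules on a geometric partition, a known device for fractional powers (cf. [4]). Start from

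$$\lambda^{-\nu}=\frac{\sin\pi\nu}{\pi}\int_0^\infty\frac{v^{-\nu}\,dv}{\lambda+v}.$$

Split the range at $\ell,2\ell,\dots,2^T\ell$, where $T:=\lceil\log_2(U/\ell)\rceil$. On each bounded piece, regard $v^{-\nu}dv$ as the measure and $1/(\lambda+v)$ as the integrand. On the unbounded piece, substitute $v\mapsto1/v$. This gives the finite measure $v^{\nu-1}dv$ on $[0,2^{-T}/\ell]$ and the integrand $1/(1+\lambda v)$. On all $T+2$ pieces, apply the Gauss rule of the measure with $l:=\lceil\log_9(p/\varepsilon)\rceil$ nodes.

The rules have positive weights and interior nodes. Their sum therefore has the form

$$S(\lambda)=\sum_{i=0}^{M-1}\frac{c_i}{\lambda+v_i},\qquad c_i,v_i>0,\qquad M=l(T+2).$$

For $\lambda\in[\ell,U]$, each integrand $F$ is a positive multiple of $1/(1+\delta(v))$, where $\delta$ is affine and $|\delta|\le1/3$ on the piece. Truncating the geometric series gives a polynomial $P$ of degree $2l-1$ with $(1-9^{-l})F\le P\le F$. The rule integrates $P$ exactly. Hence the ratio of the rule to the integral of $F$ lies between $1-9^{-l}$ and its reciprocal. For $\kappa(\lambda):=\sigma^\alpha\lambda^{-q}S(\lambda)$ we obtain

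$$\Big|\log\frac{\kappa(\lambda)}{(\sigma/\lambda)^\alpha}\Big|\le2\cdot9^{-l}\le\alpha\varepsilon\qquad(\ell\le\lambda\le U). \tag{13}$$

*Step 2: The matrix.* In (7) take $a=1$, $E=0$ and $k=M+q$. This $k$ satisfies the stated bound. Define $B$ and $C$ by

$$(Bx+Cu)_i=\begin{cases}-v_ix_i+u,&0\le i<M,\\ \sum_{j<M}c_jx_j,&i=M\ \ (\text{if }q\ge1),\\ x_{i-1},&M<i<k.\end{cases}$$

Put $Dx:=\sigma^\alpha x_{k-1}$ if $q\ge1$, and $Dx:=\sigma^\alpha\sum_jc_jx_j$ if $q=0$. The sign conditions hold, and $G(t)=B+tCD$ is irreducible for $t>0$.

Let $\lambda_0\le0$ be the largest diagonal entry of the triangular matrix $B$. On $(\lambda_0,\infty)$, the function $\kappa$ decreases strictly from $\infty$ to $0$. For $\lambda>\lambda_0$, the vector $x=(\lambda I-B)^{-1}C$ is positive and satisfies $Dx=\kappa(\lambda)$. Thus $G(1/\kappa(\lambda))x=\lambda x$. The function $w$ of these data is therefore the inverse of $1/\kappa$, with $w(0)=\lambda_0$, and the data are admissible.

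By Section 3, the rightmost eigenvalue $\tilde\lambda$ is real, and the algorithm returns a point $\tilde s$ with

$$(H+\tilde\lambda I)\tilde s=-g,\qquad H+\tilde\lambda I\succeq0,\qquad\kappa(\tilde\lambda)\|\tilde s\|^2=1.$$

Here $\tilde s\neq0$ because $g\neq0$.

*Step 3: Backward error.* The function $f:=\sigma\kappa^{-1/\alpha}$ is increasing, and $f(\tilde\lambda)=\sigma\|\tilde s\|^{p-2}$. By (13), we have $e^{-\varepsilon}\le f(\lambda)/\lambda\le e^\varepsilon$ on $[\ell,U]$.

If $\tilde\lambda>U$, then $\|\tilde s\|\le\|g\|/(3\theta)$, so $f(\tilde\lambda)<\theta\le U/3<f(U)$. If $\tilde\lambda<\ell$, then $\|\tilde s\|\ge\|g\|/(L+U)$, so $f(\tilde\lambda)\ge3\ell>f(\ell)$. Both cases contradict monotonicity.

Hence $\tilde\lambda\in[\ell,U]$, and $\tilde\sigma:=\tilde\lambda/\|\tilde s\|^{p-2}$ satisfies $|\log(\tilde\sigma/\sigma)|\le\varepsilon$. By Lemma 3.1, $\tilde s$ is a global minimizer for the weight $\tilde\sigma$.

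*Step 4: Objective value.* Let $r>0$ and $\lambda_*$ be the norm and multiplier of a minimizer for $\sigma$, and put $\tilde r:=\|\tilde s\|$. Optimality of $\tilde s$ for $\tilde\sigma$ gives

$$m(\tilde s)-m_*\le(\sigma-\tilde\sigma)(\tilde r^p-r^p)/p.$$

Comparing coordinates in an eigenbasis of $H$ shows that, of these two minimizers, one with a strictly larger multiplier cannot have a larger norm. So $\log(\tilde\lambda/\lambda_*)$ and $(p-2)\log(\tilde r/r)$ have a nonpositive product. Their difference is $\log(\tilde\sigma/\sigma)$, whence $|\log(\tilde r/r)|\le\varepsilon/(p-2)$.

Finally, (6) with $y=0$ gives $|m_*|\ge(p-2)\sigma r^p/(2p)$. Combining these estimates proves (5). ■

### 5.2 Negative Weights

Now let the $p_j$ be rational and the $\sigma_j$ nonzero, and require only $\sigma_J>0$. The multiplier need no longer be the rightmost eigenvalue of (4), but the real spectrum of (4) still yields a solution.

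For each real eigenvalue $\lambda$ with $H+\lambda I\succeq0$, put $d:=-(H+\lambda I)^+g$ and form candidates as follows.

- If $H+\lambda I\succ0$, take $d$.
- Otherwise choose a unit null vector $z$ of $H+\lambda I$. Take $d+\sqrt{\tau^b-\|d\|^2}\,z$ for each root $\tau\ge0$ of $W(\tau)=\lambda$ with $\tau^b\ge\|d\|^2$.

**Proposition 5.1.** *There are at most $N+a$ candidates, and any candidate of least objective value is a global minimizer of (1).*

*Proof.* The second case occurs for at most one $\lambda$, which gives the count. Let $s$ be a global minimizer. By Lemmas 3.1–3.3, its multiplier $\lambda$ is one of the eigenvalues considered. If $H+\lambda I\succ0$, then $s=d$. Otherwise the candidate for $\tau=\|s\|^{2/b}$ has the same norm as $s$ and differs from it by an element of $\ker(H+\lambda I)$. By (6), it has the same objective value. ■

The bound of Theorem 2.2(a) is thus attained for every sign pattern. In particular, the real eigenvalues of one matrix of order $4n+2$ solve the cubic-quartic problem even when the relaxation of [16] is not tight.

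For this model, one rightmost eigenpair still suffices whenever $H$ has a negative eigenvalue. Let the regularizer be $\frac\beta3\|s\|^3+\frac\sigma4\|s\|^4$ with $\beta\in\mathbb R$ and $\sigma>0$. Define a matrix of order $4n+2$ by

$$\hat A(x_0,x_1,y,y',z,z'):=\Big(x_1,\;-g^Tz,\;y',\;-\frac{Hy+\beta y'+x_0g}{\sigma},\;z',\;\frac{y-Hz-\beta z'}{\sigma}\Big).$$

**Proposition 5.2.** *Suppose that a global minimizer $s$, with $r:=\|s\|$, has multiplier $\lambda_*=\beta r+\sigma r^2>0$. By (3), this holds whenever $H\not\succeq0$. Then $r$ is an eigenvalue of $\hat A$, and all other eigenvalues have smaller real part. For any real eigenvector for $r$, a global minimizer is $y/x_0$ if $x_0\ne0$, and $d+\sqrt{r^2-\|d\|^2}\,z/\|z\|$ otherwise, where $d:=-(H+\lambda_*I)^+g$.*

*Proof.* Put $K(\mu):=H+(\beta\mu+\sigma\mu^2)I$. The eigenvalue equations say that $(x_1,y',z')=\mu(x_0,y,z)$ and

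$$K(\mu)y=-x_0g,\qquad K(\mu)z=y,\qquad\mu^2x_0=-g^Tz. \tag{14}$$

If $K(r)$ is regular, then $(x_0,y,z)=(1,s,K(r)^{-1}s)$ solves (14) for $\mu=r$. Otherwise $(0,0,z)$ does, for any null vector $z$. So $r$ is an eigenvalue.

Let $\mu=\rho+\mathrm i\eta\ne r$ with $\rho\ge r$. Put $f_i(\mu):=\mu^2+(\beta\mu+h_i)/\sigma$ and $c:=2\rho+\beta/\sigma$. The assumption $\lambda_*>0$ gives $c>\rho>0$. Expanding with $f_i(\mu)=f_i(\rho)-\eta^2+\mathrm i c\eta$ yields

$$|\mu f_i(\mu)|^2-\rho^2f_i(\rho)^2=\eta^2\Big[\big(f_i(\rho)-|\mu|^2\big)^2+(c^2-\rho^2)|\mu|^2\Big].$$

The right side is positive if $\eta\neq0$. Moreover, $f_i(r)\ge0$ by (3) and $f_i'(\rho)=c>0$, so $\rho f_i(\rho)$ is nonnegative and strictly increasing for $\rho\ge r$. Hence $|\mu f_i(\mu)|>rf_i(r)\ge0$, and $K(\mu)$ is regular.

A nonzero solution of (14) would then have $x_0\ne0$ and $\mu^2=g^TK(\mu)^{-2}g$. Since $g=-K(r)s$, this leads to the contradiction

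$$1\le\sum_i\frac{f_i(r)^2\,(V^Ts)_i^2}{|\mu f_i(\mu)|^2}<\frac{\|s\|^2}{r^2}=1.$$

Finally, for $\mu=r$ the argument for (11) gives $y=x_0d$ and $r^2x_0=\|d\|^2x_0$. If $x_0\ne0$, then $\|d\|=r$. If $x_0=0$, then $z$ is a nonzero null vector of $K(r)$. In both cases the stated point has norm $r$ and differs from $s$ by an element of $\ker K(r)$. By (6) it is a global minimizer. ■

## 6 Conclusion

The reduction of [12] extends from the cube to all positive combinations of rational powers greater than two. One rightmost eigenpair, with one least squares solve in the hard case, gives a global minimizer. For $n\ge2$ and generic data, the order $2an+b$ is the least possible among exact procedures. For a single real power and $g\neq0$, a small backward error in the weight reduces the order to $2n+k$, with $k$ as in Theorem 2.3.

We do not claim that this $k$ is optimal. We have also not studied rounding errors, iteration counts of eigensolvers or numerical performance.
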